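# About the dependence of Moran particle systems on the Markovian presentation of a Feynman-Kac formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Feynman-Kac formula only involves the law of a process, but its Moran particle approximation requires writing this process as a function of a Markov process. We compare the systems obtained from two such presentations, on a finite time interval, for a bounded potential and without topological assumptions. Each pair of presentations has an order $k\in\{2,3,\dots,\infty\}$. If $k$ is finite and the potential is positive, then for large $N$ the two laws of the observed trajectories and genealogy of $n\ge k$ particles out of $N$ are at a total variation distance of exact order $\min(1,n^k/N^{k-1})$. If the presentations have the same adapted distribution up to rank $r$, in the sense of Hoover and Keisler, then $k\ge 2^{r+1}$, with equality for some finite chains. Agreement up to rank $N-1$ makes the observed $N$-particle systems equal in law. The converse holds for homogeneous jump processes with bounded rates and a positive potential. Finally, $\log_2\log N+O(1)$ ranks make the whole systems asymptotically indistinguishable, and this is sharp for the constant potential $1$.

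## 1 Introduction

Let $(Y_t)_{0\le t\le T}$ be a process and $U$ a bounded nonnegative potential. We are concerned with the particle approximation of the probabilities

$$
\eta_t(\varphi)\ \overset{\text{def.}}{=}\ \frac{\mathbb E\left[\varphi(Y_t)\exp\left(\int_0^tU_s(Y_s)\,ds\right)\right]}{\mathbb E\left[\exp\left(\int_0^tU_s(Y_s)\,ds\right)\right]}\tag{1}
$$

To apply the Moran scheme of Del Moral and Miclo [5, 6], one first writes $Y_t=\pi(X_t)$ with $X$ Markovian. Then $N$ particles $\xi^1,\dots,\xi^N$ move like $X$, and each of them jumps onto the particle $j$ at rate $U_t(\pi(\xi^j_t))/N$. The estimator of $\eta_t$ is

$$
\eta^{(N)}_t\ \overset{\text{def.}}{=}\ \frac1N\sum_{1\le i\le N}\delta_{\pi(\xi^i_t)}\tag{2}
$$

It is proved in [6] that $n$ of these particles are within $O(n^2/N)$ of independence, in total variation on path space. The state space there is any measurable space, so that it can be enlarged freely to make a process Markovian.

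But there are many such enlargements. Suppose that $Y$ waits for an exponential time and then shows a fair sign. The coin can be tossed at time $0$ and stored in the state, or tossed when it is needed. Formula (1) is the same in both cases, yet two clones made during the wait share their sign only in the first case. This leads to our question: *what does the particle system remember of the Markovian presentation, and how many particles must be watched to see it?*

The answer is expressed through the adapted distributions of Hoover and Keisler [10]. Two presentations agree up to rank $r$ if they give the same expectation to every expression built from $Y$ with at most $r$ nested conditional expectations. Rank $0$ is the law of $Y$, and rank $1$ corresponds to the prediction process used by Aldous [1]. We prove the following.

- Let $k$ be the least number of leaves of a tree along which the two presentations can be told apart. If $k<\infty$ and $U>0$, the distance between the laws of the observed trajectories and genealogy of $n$ particles is of exact order $\min(1,n^k/N^{k-1})$, uniformly in $k\le n\le N$ for large $N$ (theorem 3.1). So the critical sample size is $N^{1-1/k}$.

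- Agreement up to rank $r$ forces $k\ge2^{r+1}$ (proposition 2.3). The classical rate is thus the first of a sequence
$$
\frac{n^2}{N},\qquad\frac{n^4}{N^3},\qquad\frac{n^8}{N^7},\qquad\dots
$$
Each of these rates is attained by a finite chain. For a suitable potential, the corresponding power of $N$ is already attained by the difference of the biases of (2) (theorem 5.1).

- The observed law of the whole $N$-particle system depends only on the ranks up to $N-1$. For homogeneous jump processes with bounded rates and $U>0$, it determines all of them. However, agreement up to rank $\log_2\log N+O(1)$ already makes the distance tend to $0$, and for $U\equiv1$ this threshold is sharp (theorems 4.1 and 5.1).

All this rests on a dictionary: rank $r$ is exactly the information carried by genealogical trees of Horton-Strahler number at most $r+1$.

Several ingredients come from earlier work. Our backward exploration is the interaction graph of Graham and Méléard [9], or the ancestral selection graph of Krone and Neuhauser [11]. In discrete time, Del Moral, Patras and Rubenthaler [7] expand the law of a fixed number of particles over forests, each coalescence costing a factor $1/N$. This is the closest result on the particle side, and it explains the power of $N$ in our upper bound, but it concerns a single presentation. That tests allowed to copy the current state characterize probabilistic bisimulation is due to Larsen and Skou [12]. Bonnier, Liu and Oberhauser [4] describe each rank in discrete time by other moments, the higher rank signatures; see also [2, 3] for the recent theory. The strictness of the hierarchy of ranks is known [10, 2], and our chains use the same idea of iterated mixtures. Lastly, the Horton-Strahler number counts the registers needed to evaluate an expression [8], and in section 4 the particles serve as registers. To our knowledge, the dictionary above and its consequences for particle systems are new.

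The setting and the dictionary are presented in the next section. Samples of $n$ particles are treated in section 3 and the whole system in section 4. Section 5 contains the examples, and a last short section deals with the presentation by past trajectories.

## 2 The setting

### 2.1 Hypotheses on the model

The following objects are fixed:

- A horizon $T>0$, a measurable space $F$ of observations, and a set $\Omega$ of paths from $[0,T]$ to $F$. Path spaces always carry the σ-field generated by the coordinates, and we assume that $(t,y)\mapsto y_t$ is measurable on $[0,T]\times\Omega$.

- A number $u>0$ and a measurable potential $U:[0,T]\times F\to[0,u]$. We write $U>0$ if it vanishes nowhere.

A *presentation* $\mathbf X$ consists of a measurable space $E$, a set $\mathbb M$ of paths in $E$ with coordinate process $X$, a Markovian family $(\mathbb P_{t,x})$, an initial law $\lambda$, and a measurable map $\pi:E\to F$ sending $\mathbb M$ into $\Omega$. We make the assumptions of [6, section 2.1]:

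**(H1)** *If $\omega,\omega'\in\mathbb M$, the path following $\omega$ on $[0,t[$ and $\omega'$ on $[t,T]$ belongs to $\mathbb M$. The map $(t,\omega)\mapsto\omega_t$ is measurable.*

**(H2)** *Under $\mathbb P_{t,x}$ the law of $X_t$ is $\delta_x$, and $\mathbb P_{t,x}$ depends measurably on $(t,x)$.*

We start $X$ from $\lambda$ and put $Y_t=\pi(X_t)$, $\mathcal G_t=\sigma(X_s,\,s\le t)$ and $\mathcal G_{t+}=\bigcap_{s>t}\mathcal G_s$. From now on $\mathbf X$ and $\mathbf X'$ are two presentations for which $Y$ has the same law. Primes refer to the second one.

A *monomial of rank $0$* is an expression $g(Y)$, with $g$ bounded and measurable on $\Omega$. A *monomial of rank at most $r+1$* is an expression

$$
f\ =\ g(Y)\prod_{1\le l\le p}\mathbb E[f_l\,|\,\mathcal G_{t_l+}]\tag{3}
$$

where $p\ge0$, $t_l\in[0,T[$, and the $f_l$ are monomials of rank at most $r$. Such an expression can be evaluated in any presentation. We write $\mathbf X\equiv_r\mathbf X'$ if each monomial of rank at most $r$ has the same expectation in both.

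**Remark 2.1:** This is the notion of [10], written with measurable test functions. There one may also compose with continuous functions of finitely many expressions. By linearity and the Weierstrass theorem, this gives the same equivalence.

### 2.2 Trees and adapted distributions

A *tree* $\tau$ with $m$ leaves consists of times $0<t_1<\dots<t_{m-1}<T$ and a *shape*. The shape is a sequence of partitions of $\{1,\dots,m\}$ starting from the trivial one, in which one block is split in two at each time $t_l$. Let $d\tau$ be the product of the counting measure on shapes and the Lebesgue measure on times.

We run $X$ along $\tau$: it starts from $\lambda$, and at each branching it is continued by two conditionally independent copies. Let $Q_\tau$ be the law on $\Omega^m$ of the images under $\pi$ of the $m$ resulting paths. It is measurable in $\tau$ by (H1) and (H2), so we can define

$$
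Q_m(d\tau,dy)\ =\ d\tau\,Q_\tau(dy),\qquad\qquad k\ =\ \inf\{m\ge1:\ Q_m\ne Q'_m\}\ \in\ \{2,3,\dots,\infty\}
$$

We call $k$ the *order* of the pair of presentations. It does not involve $U$.

The *Horton-Strahler number* $s(\tau)$ is $1$ for a tree with one leaf. If the two subtrees issued from the first branching have numbers $s_1$ and $s_2$, it is $\max(s_1,s_2)$ when $s_1\neq s_2$, and $s_1+1$ otherwise.

To *cut a tree into lines*, we choose a line from the root to a leaf, which forms the first generation. In each subtree hanging from it we choose such a line again, which gives the second generation, and so on. The next facts are classical.

**Lemma 2.2** *(i) A tree can be cut into at most $s$ generations of lines if and only if $s(\tau)\le s$.*

*(ii) A tree with $s(\tau)=s$ has at least $2^{s-1}$ leaves. If each leaf is stopped at an arbitrary time after its last branching, there is still a time at which at least $s$ branches are alive.*

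**Proof:**

(i) Suppose $s(\tau)\le s$ and follow at each branching a subtree with the larger number. All the subtrees left aside have number at most $s-1$. Conversely, attaching such subtrees along a line cannot raise the number above $s$. Conclude by induction.

(ii) If $s\ge2$, some branching has two subtrees of number $s-1$, and the first claim follows by induction. Also by induction, these subtrees have $s-1$ living branches at respective times $t\le t'$, say. The second subtree is alive at time $t$, which gives $s$ branches. ∎

Here is the announced dictionary.

**Proposition 2.3** *We have $\mathbf X\equiv_r\mathbf X'$ if and only if, for every $m$, the measures $Q_m$ and $Q'_m$ coincide on $\{s(\tau)\le r+1\}$. In particular $\mathbf X\equiv_r\mathbf X'$ implies $k\ge2^{r+1}$, and $k=\infty$ if and only if $\mathbf X\equiv_r\mathbf X'$ for all $r$.*

**Proof:**

Call a monomial *ordered* if all the times occurring inside a conditional expectation are strictly larger than the time of this conditional expectation. In $\mathbb E[f\,|\,\mathcal G_{t+}]$, with $f$ as in (3), the factors with $t_l\le t$ can be taken out. By induction, every monomial can thus be rewritten as an ordered one of no larger rank, by rules which do not depend on the presentation.

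Fix an ordered monomial and let its times vary independently. We get uniformly bounded random variables $f(\mathbf t)$, with two properties.

First, $f(\mathbf t')\to f(\mathbf t)$ in $\mathbb L^1$ when all the coordinates of $\mathbf t'$ tend to those of $\mathbf t$ from above. This follows by induction from the reverse martingale theorem and the contraction property of conditional expectations.

Second, there is a countable set $D$ such that each $\mathcal G_{t+}$ may be replaced by $\mathcal G_t$ when no coordinate of $\mathbf t$ lies in $D$. Indeed, for a bounded variable $Z$ the function $t\mapsto\mathbb E[\mathbb E[Z|\mathcal G_t]^2]$ is monotone, and $\mathbb E[Z|\mathcal G_t]=\mathbb E[Z|\mathcal G_{t+}]$ at its points of continuity. Apply this to the submonomials of $f$ at rational times, and pass to arbitrary inner times by the first property. We take the same $D$ for both presentations.

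Now let the times be ordered, positive, distinct and outside $D$. Associate a line to each function $g$ occurring in $f$. In (3), let the line of $f_l$ branch off the line of $g$ at time $t_l$. We obtain a tree $\tau$ cut into lines, and the Markov property gives

$$
\mathbb E[f(\mathbf t)]\ =\ Q_\tau(g_1\otimes\dots\otimes g_m)\tag{4}
$$

Rank at most $r$ means at most $r+1$ generations. By lemma 2.2 (i), the trees so obtained are those with $s(\tau)\le r+1$.

If $\mathbf X\equiv_r\mathbf X'$, then (4) shows that the restrictions of $Q_m$ and $Q'_m$ agree on product functions, so they are equal. Conversely, if they are equal, then $\mathbb E[f(\mathbf t)]=\mathbb E'[f(\mathbf t)]$ for almost every ordered $\mathbf t$. Being ordered is an open condition, so continuity from above extends this to every ordered $\mathbf t$. The last assertions follow, using lemma 2.2 (ii). ∎

### 2.3 The interacting particle system

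The particles start independently with law $\lambda$. For each pair $j\ne i$ of labels in $\{1,\dots,N\}$, an independent Poisson process of rate $u/N$ produces *arrows* $(t,j,i)$, with *tail* $j$ and *head* $i$. The arrow is executed with probability $U_t(\pi(\xi^j_t))/u$, and then particle $i$ takes the state of particle $j$. Between arrows, the particles move independently according to $(\mathbb P_{t,x})$. This is the system of [6, section 2.4].

Let $\mathbf a$ be the list of arrows. For $\epsilon\in\{0,1\}^{\mathbf a}$, let $\mathbb E_{\mathbf a,\epsilon}$ refer to the system in which exactly the arrows with $\epsilon=1$ are executed, whatever the positions are. For any bounded functional $\Phi$ of the system,

$$
\mathbb E[\Phi\,|\,\mathbf a]=\sum_\epsilon\mathbb E_{\mathbf a,\epsilon}[\Phi W],\qquad W=\prod_{\epsilon=1}\frac{U_t(\pi(\xi^j_t))}{u}\prod_{\epsilon=0}\Big(1-\frac{U_t(\pi(\xi^j_t))}{u}\Big)\tag{5}
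$$

The *record* of the first $n$ particles consists of:

- their observed trajectories $(\pi(\xi^i_t))_{0\le t\le T}$;
- the executed arrows having both ends in $\{1,\dots,n\}$;
- their genealogy at time $T$, that is, their ancestral forest together with the images under $\pi$ of their ancestral lines.

We denote by $d(N,n)\in[0,1]$ the total variation distance between the laws of this record in the two presentations. It is nondecreasing in $n$.

## 3 Quantitative comparison of $n$ particles

The purpose of this section is to prove

**Theorem 3.1** *Let $k$ be the order of the pair of presentations.*

*(a) For all integers $2\le m\le k$ and $m\le n\le N$,*

$$
d(N,n)\ \le\ n\Big(27\,e^{2uT}\,\frac nN\Big)^{m-1}
$$

*If $k=\infty$, then $d(N,n)=0$ for all $n\le N$.*

*(b) Assume $k<\infty$ and $U>0$. There exist $C$ and $N_0$, depending on $U$, $T$ and the presentations, such that for $N\ge N_0$ and $k\le n\le N$,*

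$$
d(N,n)\ \ge\ \frac{\Lambda}{\Lambda+C},\qquad\text{where }\Lambda=\frac{n^k}{N^{k-1}}
$$

So under the assumptions of (b), $d(N,n)$ tends to $0$ if $n\ll N^{1-1/k}$ and to $1$ if $n\gg N^{1-1/k}$. If $\mathbf X\equiv_r\mathbf X'$, part (a) applies with $m=2^{r+1}$. The upper bound passes to every function of the record. The lower bound uses the genealogy, and we do not claim it for the trajectories alone.

### 3.1 The interaction forest

Let $B\subset\{1,\dots,N\}$. We read the arrows backward from time $T$, starting with $B$ as the current set of labels. An arrow is *relevant* if its head belongs to the current set, and its tail is then added to this set. It is a *collision* if the tail was already there. Let $A(B)$ be the set reached at time $0$. The *graph* of $B$ has $A(B)$ as vertices and the relevant arrows as edges.

Draw the time line of each $i\in A(B)$ from $0$ up to the time at which $i$ was added, which is $T$ for $i\in B$. Arrows which are not relevant have no influence on these time lines. So for functionals of them we may restrict (5) to the relevant arrows, and we do so.

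Given $\epsilon$, at each executed arrow $(t,j,i)$ we cut the time line of $i$ and attach its later part to that of $j$. This gives a forest $\Gamma$ rooted at time $0$. If the arrow is not a collision, the time line of $j$ stops at $t$ and is merely prolonged. Hence *the branchings of $\Gamma$ are exactly the executed collisions*.

Some leaves of $\Gamma$ stop before $T$, and we continue them independently up to $T$. By the Markov property, under $\mathbb E_{\mathbf a,\epsilon}$ the trees $\tau$ of $\Gamma$ then carry independent observed processes with laws $Q_\tau$. The record of $B$ and the weight $W$ are measurable functions of these processes and of $(\mathbf a,\epsilon)$. These functions do not depend on the presentation.

**Lemma 3.2** *Let $\mathcal S$ be the class of trees defined by an upper bound on the number of leaves or on the Horton-Strahler number. Assume that $Q_m=Q'_m$ on $\mathcal S$ for all $m$. Then, with $B=\{1,\dots,n\}$,*

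$$
d(N,n)\ \le\ \mathbb P[\text{some tree of }\Gamma\text{ is not in }\mathcal S]
$$

**Proof:**

Fix the sequence of tails and heads of the relevant arrows, and fix $\epsilon$. This determines the shapes of the trees; suppose that they all lie in $\mathcal S$. The times of the arrows have a density, and different trees use different arrows as branchings.

Freeze the times which are not branching times. The corresponding term of (5), integrated over the other times, is an integral with respect to a product of measures $Q_m$ restricted to $\mathcal S$. Its integrand is common to both presentations, so it has the same value in both.

Summing these terms, we see that the two laws of the record agree on the event that all the trees lie in $\mathcal S$. In particular this event has the same probability in both presentations, and the bound follows. ∎

### 3.2 Estimates on collisions

**Lemma 3.3** *(i) If $\mathrm{card}(B)=b$ and $p\ge1$, the probability of at least $p$ collisions is at most*

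$$
\frac{b(b+1)\cdots(b+2p-1)}{p!}\,\frac{e^{2puT}}{N^p}
$$

*(ii) If $\mathrm{card}(B)=n\ge p+1$, the probability that some connected component of the graph contains at least $p$ collisions is at most $n(27e^{2uT}n/N)^p$.*

**Proof:**

Run backward in time independent Yule processes of rate $u$, one from each label of $B$. Give each newborn an independent uniform label in $\{1,\dots,N\}$. Keep the founders. In the order of births, keep a newborn if its mother is kept and no older kept individual has its label.

Discard the births in which a child receives the label of its mother. The other births from kept mothers have the law of the relevant arrows. In each collision the newborn is *repeated*, meaning that an older individual has the same label.

Let $K$ be the final size of the Yule population. Given the Yule processes, $p$ prescribed newborns are all repeated with probability at most $(K/N)^p$. So

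$$
\mathbb P[\text{at least }p\text{ repeated newborns}\mid\text{Yule processes}]\ \le\ \frac{K^{2p}}{p!\,N^p}\tag{6}
$$

Rising factorials are eigenfunctions of the Yule generator, whence

$$
\mathbb E[K(K+1)\cdots(K+2p-1)]=b(b+1)\cdots(b+2p-1)\,e^{2puT}
$$

This proves (i).

For (ii), contract each Yule family to a point. The collisions become the edges of a multigraph on $B$. A component with at least $p$ edges contains a connected set of $p$ edges, which touches at most $p+1$ families. So there are $p+1$ families which, considered by themselves, contain at least $p$ repeated newborns. By the previous computation with $b=p+1$, this has probability at most

$$
\binom n{p+1}\frac{(3p)!}{(p!)^2}\,\frac{e^{2puT}}{N^p}\ \le\ n^{p+1}\frac{(3p)!}{(p!)^3}\,\frac{e^{2puT}}{N^p}\ \le\ n\Big(27e^{2uT}\frac nN\Big)^p
$$

∎

### 3.3 Proof of theorem 3.1

A tree of $\Gamma$ with at least $m$ leaves requires $m-1$ collisions in one component of the graph. So (a) follows from lemma 3.2, applied to the trees with fewer than $m$ leaves, and from lemma 3.3 (ii). If $k=\infty$, let $m\to\infty$ in lemma 3.2.

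We turn to (b). The measures $Q_k$ and $Q'_k$ are different and have the same total mass. So there is a measurable set $H$ on which $Q_k-Q'_k$ is a nonzero nonnegative measure.

For a set $B$ of $k$ labels, let $g_B$ be the indicator that the corresponding particles at time $T$ have a common ancestor and that their genealogy belongs to $H$. The leaves are numbered in increasing order. We will distinguish the presentations through

$$
S\ =\ \sum_{B\subset\{1,\dots,n\},\ \mathrm{card}(B)=k}g_B
$$

**Lemma 3.4** *There is $c>0$ such that $\mathbb E[g_B]-\mathbb E'[g_B]\ge cN^{1-k}$ for all large $N$.*

**Proof:**

By exchangeability we take $B=\{1,\dots,k\}$. A common ancestor requires at least $k-1$ collisions. By lemma 3.3 (i), the configurations with $k$ collisions or more contribute $O(N^{-k})$.

Consider those $(\mathbf a,\epsilon)$ with exactly $k-1$ collisions and a common ancestor. The tree of $\Gamma$ which contains the sample then has exactly $k$ leaves, so it is the ancestral tree of the sample. Every other tree has one leaf and carries the law of $Y$.

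In (5), integrate out these other trees and the times of the arrows which are not collisions. Then sum over the tails, the heads and $\epsilon$. The contributions to $\mathbb E[g_B]$ and $\mathbb E'[g_B]$ take the form

$$
\int_Hw_N\,dQ_k\qquad\text{and}\qquad\int_Hw_N\,dQ'_k
$$

with the same function $w_N$, which is a sum of nonnegative terms.

We bound $w_N$ below by one of these terms. Given $\tau$, represent each block by its smallest label. When a block with smallest label $j_l$ splits at time $t_l$, draw an arrow from $j_l$ to the representative of the new block not containing $j_l$. If these are the only relevant arrows and they are all executed, the ancestral tree is $\tau$. Therefore

$$
w_N(\tau,y)\ \ge\ N^{1-k}w(\tau,y),\qquad w(\tau,y)\ \overset{\text{def.}}{=}\ e^{-kuT}\prod_{1\le l\le k-1}U_{t_l}(y^{j_l}_{t_l})\ >\ 0
$$

Since $Q_k-Q'_k$ is nonnegative on $H$, we get

$$
\mathbb E[g_B]-\mathbb E'[g_B]\ \ge\ N^{1-k}\int_Hw\,d(Q_k-Q'_k)-O(N^{-k})
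$$

and the integral is positive. ∎

**Lemma 3.5** *In both presentations $\mathrm{Var}(S)\le C_1\Lambda$, where $C_1$ depends only on $k$ and $uT$.*

**Proof:**

Let $\bar g_B$ be the conditional expectation of $g_B$ given the arrows. On the event $\{A(B_1)\cap A(B_2)=\emptyset\}$, the two forests are disjoint and (5) factorizes. So the conditional expectation of $g_{B_1}g_{B_2}$ is $\bar g_{B_1}\bar g_{B_2}$ on this event.

The variable $\bar g_B\mathbf 1_{A(B)=J}$ depends only on the arrows with head in $J$. Such variables are independent for disjoint sets $J$. Summing over pairs of disjoint sets gives

$$
\mathbb E\big[g_{B_1}g_{B_2}\mathbf 1_{A(B_1)\cap A(B_2)=\emptyset}\big]\ \le\ \mathbb E[g_{B_1}]\,\mathbb E[g_{B_2}]
$$

If instead $A(B_1)$ meets $A(B_2)$ and $g_{B_1}g_{B_2}=1$, the graph of $B_1\cup B_2$ is connected. Put $b=\mathrm{card}(B_1\cup B_2)$. Each edge which is not a collision brings a new vertex, so there are at least $b-1$ collisions. By lemma 3.3 (i), the covariance of $g_{B_1}$ and $g_{B_2}$ is at most a constant times $N^{1-b}$.

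There are $O(n^b)$ such pairs for each $k\le b\le2k$, and $n^bN^{1-b}\le\Lambda$. ∎

Let $P$ and $P'$ be the two laws of the record. Put $\Delta=\mathbb E[S]-\mathbb E'[S]$, and let $z$ be the midpoint of these two means. The Cauchy-Schwarz inequality for the measure $|P-P'|\le P+P'$ gives

$$
\Delta^2=\Big(\int(S-z)\,d(P-P')\Big)^2\ \le\ 2\,d(N,n)\Big(\mathrm{Var}(S)+\mathrm{Var}'(S)+\frac{\Delta^2}2\Big)
$$

that is,

$$
d(N,n)\ \ge\ \frac{\Delta^2}{\Delta^2+2\mathrm{Var}(S)+2\mathrm{Var}'(S)}\tag{7}
$$

By lemma 3.4, $\Delta\ge c\binom nkN^{1-k}\ge ck^{-k}\Lambda$. Together with lemma 3.5, this proves (b). ∎

## 4 The whole particle system

We now take $n=N$, so that the record contains all the selections and all the observed trajectories.

**Theorem 4.1** *(a) If $\mathbf X\equiv_{N-1}\mathbf X'$, then $d(N,N)=0$.*

*(b) Assume that $U>0$ and that both presentations are time-homogeneous jump processes with bounded rates. Then $d(N,N)=0$ implies $\mathbf X\equiv_{N-1}\mathbf X'$.*

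*(c) For arbitrary presentations, $\mathbf X\equiv_r\mathbf X'$ implies*

$$
d(N,N)\ \le\ N\,(1-e^{-uT})^{2^{r+1}-1}
$$

### 4.1 The two upper bounds

Take $B=\{1,\dots,N\}$. The trees of $\Gamma$ are the families of the $N$ initial particles. Before its dead leaves are continued, such a tree has at most $N$ living branches at any time. Its Horton-Strahler number is thus at most $N$, by lemma 2.2 (ii). So (a) follows from proposition 2.3 and lemma 3.2.

The number of leaves of a family, dead or alive, increases by one at a rate at most $u$ times its current value. It is therefore dominated by a Yule process of rate $u$. So it reaches $m$ by time $T$ with probability at most $(1-e^{-uT})^{m-1}$. Since $k\ge2^{r+1}$, lemma 3.2 gives (c).

### 4.2 The converse for jump processes

Let $\mathbf b$ be the list of executed arrows and $y=(y^1,\dots,y^N)$ the observed trajectories. Let $P_{\mathbf b}$ be the law of $y$ when the arrows of $\mathbf b$ are imposed. Integrating out the rejected arrows in (5), we find that $(\mathbf b,y)$ has the density

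$$
\exp\Big(-\frac{N-1}N\sum_j\int_0^TU_t(y^j_t)\,dt\Big)\prod_{(t,j,i)\in\mathbf b}\frac{U_t(y^j_t)}N
$$

with respect to $d\mathbf b\,P_{\mathbf b}(dy)$. Here $d\mathbf b$ is the product of the counting and Lebesgue measures. This density is positive and common to both presentations. So $d(N,N)=0$ implies

$$
d\mathbf b\,P_{\mathbf b}(dy)\ =\ d\mathbf b\,P'_{\mathbf b}(dy)\tag{8}
$$

We work on the disjoint union $\bar E=E\sqcup E'$. The two generators define a bounded generator $L$ on $\bar E$, and the two observation maps define a map still denoted $\pi$. Consider the following operators on bounded measurable functions on $\bar E^N$:

- the generator $\mathcal L=L_1+\dots+L_N$ of the independent motions;
- the multiplications by $\varphi(\pi(x_i))$, with $\varphi$ bounded and measurable;
- the substitutions of $x_j$ for $x_i$, with $i\ne j$.

Let $\mathcal W$ be the smallest vector space containing $1$ and stable under all of them. Put $\nu=\lambda^{\otimes N}-\lambda'^{\otimes N}$. If $O_1,\dots,O_p$ are multiplications or substitutions, (8) gives

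$$
\nu\big(e^{s_1\mathcal L}O_1\cdots e^{s_p\mathcal L}O_p1\big)=0
$$

for almost all positive $s_1,\dots,s_p$ with sum less than $T$. The left side is an entire function, so all its derivatives at $0$ vanish. As $\mathcal L1=0$, this shows that $\nu$ vanishes on $\mathcal W$.

Next we define spaces of functions on $\bar E$. Let $\mathcal V_0$ consist of the constants. Let $\mathcal V_s$ be the smallest vector space containing $1$ and stable under $L$, under multiplication by the functions $\varphi\circ\pi$, and under multiplication by the elements of $\mathcal V_{s-1}$. The next lemma says that $s$ free particles suffice to compute an element of $\mathcal V_s$.

**Lemma 4.2** *Let $1\le s\le N$, let $J$ be a set of at most $N-s$ labels, and let $i\notin J$. Denote by $\mathcal W_J$ the set of elements of $\mathcal W$ depending only on the coordinates in $J$. Then $v(x_i)\,w\in\mathcal W$ for all $v\in\mathcal V_s$ and $w\in\mathcal W_J$.*

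**Proof:**

We use induction on $s$. The functions $v$ such that $v(x_i)\mathcal W_J\subset\mathcal W$ form a vector space. It contains $1$ and is stable under multiplication by $\varphi\circ\pi$. It is stable under $L$, because $\mathcal Lw\in\mathcal W_J$ and

$$
(Lv)(x_i)\,w\ =\ \mathcal L\big(v(x_i)w\big)-v(x_i)\,\mathcal Lw
$$

This settles the case $s=1$.

If $s\ge2$, take $v$ in this space, $\tilde v\in\mathcal V_{s-1}$, and a label $j\notin J\cup\{i\}$. Since $v(x_i)w\in\mathcal W_{J\cup\{i\}}$, the induction hypothesis gives $\tilde v(x_j)v(x_i)w\in\mathcal W$. Substituting $x_i$ for $x_j$, we get $(\tilde vv)(x_i)w\in\mathcal W$. So the space contains $\mathcal V_s$. ∎

With $s=N$ and $J=\emptyset$, we see that $\lambda-\lambda'$ vanishes on $\mathcal V_N$, hence on its uniform closure $\bar{\mathcal V}_N$. Each $\bar{\mathcal V}_s$ is stable under $e^{tL}$ and under multiplication by $\varphi\circ\pi$ and by $\bar{\mathcal V}_{s-1}$.

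Let $s(\tau)\le N$, and let $g$ be a product of bounded functions of the observations at finitely many points of $\tau$. Cut $\tau$ into at most $N$ generations of lines and apply the Markov property along each line, starting from the last generation. This yields a single $v\in\bar{\mathcal V}_N$ with $Q_\tau(g)=\lambda(v)$ and $Q'_\tau(g)=\lambda'(v)$. Hence $Q_\tau=Q'_\tau$, and proposition 2.3 completes the proof of (b). ∎

**Remark 4.3:** Let $Z_N=\exp(\int_0^T\eta^{(N)}_t(U_t)\,dt)$ be the estimator of the denominator of (1). For $n\le N$, proposition 3.4 of [6], applied to the test function $1$, gives

$$
\mathbb E[Z_N^n]\ =\ \mathbb E\Big[\exp\Big(\int_0^T\sum_{1\le i\le n}U_t(\pi(\zeta^i_t))\,dt\Big)\Big]
$$

where $\zeta$ is the $n$-particle system with potential $nU/N$. By theorem 4.1 (a), agreement up to rank $n-1$ thus implies equality of the $n$-th moments of $Z_N$ for every $N$. In particular the variance of $Z_N$ depends only on rank $1$.

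## 5 A family of finite chains

We now show that the previous dependences on the rank cannot be improved.

**Theorem 5.1** *Let $r\ge0$ and $k=2^{r+1}$. There are a homogeneous chain on $3r+5$ states, an observation map with a distinguished value $+$, and two initial laws, giving two presentations of the same process with the following properties.*

*(a) They agree up to rank $r$ but not up to rank $r+1$, and their order is $k$.*

*(b) For $U\equiv1$ and $N\ge2k$, we have $d(N,N)\ge1-e^{Ck}/N$, where $C$ depends only on $T$.*

*(c) For $U=1+\alpha\mathbf 1_{\{+\}}$ with $\alpha>0$ small enough, there are $c_1,c_2>0$ such that for all $N\ge k$,*

$$
\frac{c_1}{N^{k-1}}\ \le\ \Big|\mathbb E\big[\eta^{(N)}_T(\{+\})\big]-\mathbb E'\big[\eta^{(N)}_T(\{+\})\big]\Big|\ \le\ \frac{c_2}{N^{k-1}}
$$

For $U\equiv1$, part (b) and theorem 4.1 (c) provide a constant $C_T$ with the following property as $N\to\infty$. If $r\ge\log_2\log N+C_T$, then $d(N,N)\to0$ uniformly over all pairs agreeing up to rank $r$. If $r\le\log_2\log N-C_T$, then $d(N,N)\to1$ for the pairs of theorem 5.1.

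### 5.1 The construction

Put $h=r+1$. There are two absorbing states $+$ and $-$, of level $0$, which are observed as themselves. For $1\le l\le h$ there are three states $(l,\theta)$ of level $l$, with $\theta\in\{-1,0,1\}$, of which only the level is observed. Define

$$
\mu_0^\pm=\delta_\pm,\qquad\mu_l^+=\tfrac12\big(\delta_{(l,1)}+\delta_{(l,-1)}\big),\qquad\mu_l^-=\delta_{(l,0)}
$$

From $(l,\theta)$ the chain jumps at rate $1$ to a state with law

$$
\tfrac{1+\theta}2\,\mu_{l-1}^++\tfrac{1-\theta}2\,\mu_{l-1}^-
$$

The initial laws are $\lambda=\mu_h^+$ and $\lambda'=\mu_h^-$.

Run the chain along a tree. The process of levels has the same law in both presentations, and we condition on it. Call *cell* a maximal connected piece of the tree on which the level is constant. The children of a cell are the cells entered from it by a jump. The jump rates do not depend on $\theta$, so the states of the cells form a Markov chain indexed by the tree of cells.

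For a cell $c$ of level $l$, consider the signs of the cells of level $0$ descending from it, including $c$ itself if $l=0$. Write their joint law as $M_c\pm D_c$ when the state of $c$ has law $\mu_l^\pm$. If $c$ has children $c_1,\dots,c_p$ and is in the state $(l,\theta)$, this law is $\bigotimes_i(M_{c_i}+\theta D_{c_i})$. Hence, for $l\ge1$,

$$
D_c\ =\ \frac12\sum_{\substack{\emptyset\ne I\subset\{1,\dots,p\}\\ \mathrm{card}(I)\text{ even}}}\ \bigotimes_{i\in I}D_{c_i}\otimes\bigotimes_{i\notin I}M_{c_i}\tag{9}
$$

So $D_c\ne0$ requires two children with the same property. The two conditional laws of the signs therefore agree unless the tree of cells contains a complete binary tree of height $h$, and this forces $s(\tau)\ge h+1$. Thus $Q_\tau=Q'_\tau$ whenever $s(\tau)\le r+1$. In particular $Y$ has the same law in both presentations, and $\mathbf X\equiv_r\mathbf X'$.

Say that $k$ points are *balanced* if they lie in distinct cells of level $0$ and the cells along their ancestral lines form a complete binary tree of height $h$. For at most $k$ points of a forest, conditionally on the levels,

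$$
\mathbb P[\text{all show }+]-\mathbb P'[\text{all show }+]\ =\ \begin{cases}4^{1-k}&\text{if they are $k$ balanced points}\\ 0&\text{otherwise}\end{cases}\tag{10}
$$

To see this, apply (9) to the forest spanned by the points. A nonzero difference requires the points to be balanced. In that case each of the $k-1$ inner cells gives a factor $1/2$, and $D_c(\{+\})=1/2$ at each of the $k$ final cells. The difference is then $2\cdot2^{1-k}\cdot2^{-k}$.

The leaves of a complete binary tree with $k$ leaves are balanced with positive probability. It suffices that there be no jump before the first branching, and exactly one on each later edge. So $Q_k$ and $Q'_k$ differ on these trees, whose Horton-Strahler number is $r+2$. This proves (a).

**Remark 5.2:** Every integer $k\ge2$ is the order of a pair of finite chains. Take a single positive level and $\theta\in\{j/k:0\le j\le k\}$. Give $j$ the weight $2^{1-k}\binom kj$, with $j$ even in one presentation and odd in the other. The moments of $\theta$ agree up to order $k-1$ and differ at order $k$. Given $\theta$, the signs of the cells of level $0$ are independent with mean $\theta$. Hence exactly $k$ leaves are needed.

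### 5.2 Distinguishing the whole systems

Take $U\equiv u=1$, so that every arrow is executed. Let $S$ count the initial particles whose family has exactly $k$ leaves, all alive at time $T$ and all showing $+$. By (10), we have $\Delta=4^{1-k}N\rho$. Here $\rho$ is the probability that a given family has exactly $k$ leaves, alive and balanced at time $T$.

To bound $\rho$ below, put $\delta_l=2^{-l-1}T$. For $l=h,\dots,1$ in turn, use two consecutive time intervals of length $\delta_l$. In the first, ask that each of the $k2^{-l}$ members give birth once, onto a label outside the family. In the second, ask that each of the $2k2^{-l}$ members jump to level $l-1$. Ask that nothing else happen to the family up to time $T$.

The total rate of events involving the family is at most $3k$. Each required birth has rate at least $1/2$, because $N\ge2k$. So

$$
\rho\ \ge\ e^{-3kT}\prod_{1\le l\le h}\big(\delta_l^3/2\big)^{k2^{-l}}\ \ge\ e^{-C_2k}
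$$

with $C_2$ depending only on $T$.

Given the arrows, the families are independent, so the conditional variance of $S$ is at most $N/4$. Adding one arrow modifies at most two family trees, so it changes $\mathbb E[S|\mathbf a]$ by at most $2$. The Poincaré inequality for a Poisson process of intensity $\mu$ [13, chapter 18] reads

$$
\mathrm{Var}(\Phi)\le\int\mathbb E\big[(\Phi(\mathbf a\cup\{z\})-\Phi(\mathbf a))^2\big]\,\mu(dz)
$$

Here $\mu$ has mass at most $NT$, so $\mathrm{Var}(S)\le N/4+4NT$ in both presentations. Inequality (7) holds for any bounded function of the record, and it gives

$$
1-d(N,N)\ \le\ \frac{(1+16T)\,16^{k-1}e^{2C_2k}}{N}
$$

This proves (b).

### 5.3 The bias

Let $0<\alpha\le1$ and $u=1+\alpha$. By exchangeability, the difference in (c) is

$$
\beta\ =\ \mathbb P[\xi^1_T=+]-\mathbb P'[\xi^1_T=+]
$$

The upper bound follows from $|\beta|\le d(N,k)$ and theorem 3.1 (a).

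Declare each arrow independently *selective* with probability $\alpha/u$, and *neutral* otherwise. Execute all the neutral arrows, and execute a selective arrow $a$ if and only if its tail shows $+$. Let $z_a$ be the indicator of the latter event. This produces the same particle system.

Condition on the relevant arrows of $B=\{1\}$ and on their types. Let $q$ be the number of selective ones and $\beta(\mathbf a)$ the conditional difference. As in (5), a selective arrow has weight $z_a$ if executed and $1-z_a$ otherwise. On expanding, it gets one of three statuses:

- not executed, with factor $1$;
- not executed, with factor $-z_a$;
- executed, with factor $z_a$.

In each term, mark the point $(1,T)$ and the tails of the arrows carrying a factor $\pm z_a$. Up to its sign, the term is the left side of (10) for at most $q+1$ marked points. So $\beta(\mathbf a)=0$ if $q<k-1$, or if there are fewer than $k-1$ collisions.

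Let $q=k-1$. Only the terms using the last two statuses remain. In such a term, call a selective arrow $(t,j,i)$ *idle* if no marked point descends from particle $i$ just after time $t$. This depends only on the statuses of later arrows. Switching the status of the latest idle arrow changes the sign and preserves the ancestral lines of the marked points. So the terms with an idle arrow cancel in pairs.

Consider a term without idle arrows. If a selective arrow is executed, its marked tail is an ancestor of another marked point. The marked points cannot then be balanced, and the term vanishes. At most one term is left, in which no selective arrow is executed. We conclude that

$$
(-1)^{k-1}\beta(\mathbf a)\ \ge\ 0\qquad\text{when }q=k-1
$$

Now suppose that the relevant arrows are exactly the following. After $T/2$ there are $k-1$ selective arrows with head $1$ and distinct tails. Before $T/2$ there are $k-1$ neutral arrows arranging these $k$ labels into a complete binary tree.

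If no selective arrow is executed, none is idle, and the marked points are the leaves of this tree. So $(-1)^{k-1}\beta(\mathbf a)$ is a positive function of the times, independent of $N$ and $\alpha$. Summed over the choices of tails, the density of these configurations is at least

$$
(N-1)\cdots(N-k+1)\,(\alpha/N)^{k-1}\,N^{1-k}\,e^{-2kT}
$$

Hence the case $q=k-1$ contributes at least $c\,\alpha^{k-1}N^{1-k}$ to $(-1)^{k-1}\beta$.

Finally, given the Yule process of lemma 3.3, the types and the labels are independent. By (6), the probability that $q\ge k$ and that there are at least $k-1$ collisions is at most

$$
\mathbb E\big[(\alpha K)^kK^{2k-2}\big]\,N^{1-k}\ \le\ C_3\,\alpha^kN^{1-k}
$$

The constants $c>0$ and $C_3$ depend only on $k$ and $T$. Taking $\alpha<c/C_3$ proves (c). ∎

## 6 Path spaces

Put $\mathcal Y_t=\sigma(Y_s,\,s\le t)$. Call a presentation *natural* if $\mathcal G_t=\mathcal Y_t$ up to negligible sets for all $t$. This is the case when the state is the past trajectory of $Y$, in the spirit of [6, section 5]. Against such a presentation, no intermediate order can occur.

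**Proposition 6.1** *Assume that $\mathbf X'$ is natural. If in the presentation $\mathbf X$ we have*

$$
\mathbb E[g(Y)\,|\,\mathcal G_{t+}]\ =\ \mathbb E[g(Y)\,|\,\mathcal Y_{t+}]\tag{11}
$$

*for all bounded measurable $g$ and all $t<T$, then $k=\infty$. Otherwise $k=2$.*

**Proof:**

The right side of (11) is a function of $Y$ determined by the law of $Y$. So if (11) holds, induction shows that every monomial is the same function of $Y$ in both presentations. By proposition 2.3, $k=\infty$.

Suppose now that $k>2$, so that $Q_2=Q'_2$. By (4) and continuity from above, the quantity

$$
\mathbb E\big[g(Y)\,\mathbb E[g(Y)|\mathcal G_{t+}]\big]=\mathbb E\big[\mathbb E[g(Y)|\mathcal G_{t+}]^2\big]
$$

is the same in both presentations for every $t<T$. In the natural one it equals $\mathbb E[\mathbb E[g(Y)|\mathcal Y_{t+}]^2]$, which depends only on the law of $Y$. So the two sides of (11) have the same $\mathbb L^2$ norm. One is an orthogonal projection of the other, so they are equal. ∎

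For $U>0$ this leaves two cases. If the hidden state carries no extra information on the future of $Y$, it is invisible for every number of particles. If it carries any, the genealogy of $n$ particles distinguishes it from the natural presentation as soon as $n\gg\sqrt N$.
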